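# Peng's Q(λ) with Slow Behavior Policy Updates: Convergence, Rates, and Error Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng's Q(λ) learns from off-policy trajectories without cutting traces. Kozuno et al. (2021) proved that it finds an optimal policy if the behavior policy moves toward the greedy policy with a step size $\alpha\ge1-\lambda$, and conjectured that this condition is unnecessary. We prove the conjecture and improve both terms of their performance bound. Our convergence rate is strictly faster whenever $\alpha,\lambda<1$, and it is optimal for the class of updates that we treat. For errors of size $\varepsilon$, we reduce their asymptotic loss $2\varepsilon/(\alpha(1-\gamma)^2)$ to at most $4\varepsilon/(1-\gamma)^2$ in their range of $\alpha$, and our bound stays finite as $\alpha\to0$. For very small $\alpha$, a matching lower bound shows that the worst-case loss is asymptotic to $2\lambda^2(1-\lambda)\varepsilon/(1-\gamma)^3$ as $\gamma\to1$.

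## 1. Introduction

Multi-step reinforcement learning algorithms propagate rewards along whole trajectories. When these come from a behavior policy other than the target policy, conservative algorithms such as Retrace cut traces to retain convergence (Munos et al., 2016). Peng's Q(λ) (PQL; Peng & Williams, 1996) does not, so its limit depends on how the behavior policy evolves.

Kozuno et al. (2021) showed that PQL reaches an optimal policy if each update mixes a fraction $\alpha\ge1-\lambda$ of the greedy policy into the behavior policy. This excludes slowly changing behavior, such as that represented by a large replay buffer. They conjectured that the restriction can be removed, and also suggested that gradual updates may improve tolerance to errors.

This paper studies both issues. Table 1 compares the guarantees, and our contributions are the following:

- Convergence for every $\alpha>0$, and for vanishing step sizes with a divergent sum.
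- A faster rate. It is exactly optimal if step sizes may vary in $[\alpha,1]$, and optimal up to a logarithmic factor for a constant step size when $\lambda\ge1-\gamma$.
- An error bound that does not diverge as $\alpha\to0$.
- A lower bound that matches this error bound, including its leading constant, for very small $\alpha$ and for $\lambda=1$.

**Table 1.** Guarantees for PQL with step size $\alpha$ and errors at most $\varepsilon$, where $H=1/(1-\gamma)$. In the last row, $\lambda\in(0,1)$ is fixed and $\gamma\to1$.

| Source | Step size | Rate | Asymptotic loss |
|---|---|---|---|
| Kozuno et al. (2021) | $\alpha\ge1-\lambda$ | $\zeta=1-\alpha+\alpha\gamma$ | $\le2\varepsilon H^2/\alpha$ |
| Theorems 4 and 6 | $\alpha\ge1-\lambda$ | $\rho\le\zeta$ | $\le4\varepsilon H^2$ |
| Theorems 4 and 6 | any $\alpha>0$ | $\rho\le\zeta$ | $\le2\varepsilon H^2(1+\lambda(1-\lambda)\min\{1/\alpha,\lambda H\})$ |
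| Corollary 7.1 | $\alpha=o(H^{-2})$ | | worst case $\sim2\lambda^2(1-\lambda)\varepsilon H^3$ |

## 2. Notation and Definitions

**Markov Decision Processes (MDP).** An MDP has finite state and action spaces, a transition kernel $\mathcal P$, a reward function $r$, and a discount factor $\gamma\in(0,1)$. We write $V^\pi,Q^\pi$ for the value functions of a policy $\pi$, and $V^*,Q^*$ for the optimal ones. Inequalities between functions are pointwise, $\max f$ is the largest entry of $f$, and $\|\cdot\|$ is the supremum norm.

**Operators.** Let $(\pi Q)(x)=\sum_a\pi(a|x)Q(x,a)$, $(\mathcal MQ)(x)=\max_aQ(x,a)$, and $(\mathcal PV)(x,a)=\sum_y\mathcal P(y|x,a)V(y)$. The Bellman operators are $\mathcal T^\pi Q=r+\gamma\mathcal P\pi Q$ and $\mathcal TQ=r+\gamma\mathcal P\mathcal MQ$. The set of greedy policies is $\mathbf G(Q)=\{\pi:\pi Q=\mathcal MQ\}$.

**Parameters.** We take $\alpha,\lambda\in(0,1]$, since $\lambda=0$ gives value iteration. We use the convention $0^0=1$ and put
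$$\bar\alpha=1-\alpha,\qquad\eta=1-\lambda,\qquad H=\frac1{1-\gamma},\qquad\beta=\frac{\gamma\eta}{1-\gamma\lambda},\qquad\mathcal L^\mu=\lambda\mathcal T^\mu+\eta\mathcal T.$$

## 3. Peng's Q(λ) and Related Algorithms

**The PQL Operator.** For a behavior policy $\mu$ and a target policy $\pi$, the PQL operator is $\mathcal N_\lambda^{\mu,\pi}Q=\eta\sum_{n\ge0}\lambda^n(\mathcal T^\mu)^n\mathcal T^\pi Q$, extended to $\lambda=1$ by continuity. We use the following form.

**Lemma 1** (Harutyunyan et al., 2016; Kozuno et al., 2021, Lemma 1). *The function $q=\mathcal N_\lambda^{\mu,\pi}Q$ is the unique solution of $q=r+\gamma\mathcal P(\lambda\mu q+\eta\pi Q)$.*

A *run* of PQL starts from arbitrary $Q_0$ and $\mu_{-1}$ and satisfies
$$\pi_k\in\mathbf G(Q_k),\qquad Q_{k+1}=\mathcal N_\lambda^{\mu_k,\pi_k}Q_k+\varepsilon_k,\tag{1}$$
with ties broken arbitrarily. It is *exact* if every error $\varepsilon_k$ is zero.

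**Behavior Policy Updates.** The standard update is the mixture
$$\mu_k=\alpha\pi_k+\bar\alpha\mu_{k-1}.\tag{2}$$
More generally, we call the updates *$\alpha$-improving* if
$$\mu_kQ_k\ge\alpha\mathcal MQ_k+\bar\alpha\mu_{k-1}Q_k.\tag{3}$$
This includes (2), as well as mixtures whose step size varies in $[\alpha,1]$ with the state and the iteration. To our knowledge, the best previous guarantee is the following.

**Theorem 2** (Kozuno et al., 2021, Theorem 4). *Under (1) and (2) with $\alpha\ge1-\lambda$, and with $\zeta=1-\alpha+\alpha\gamma$,*
$$\|V^*-V^{\pi_K}\|\le O(\zeta^K)+\frac2{1-\gamma}\sum_{l=0}^{K-1}\zeta^{K-1-l}\|\varepsilon_l\|.$$

**Related Algorithms.** At $\alpha=1$, PQL is λ-policy iteration, analyzed by Scherrer (2013). At $\lambda=1$, it is conservative policy iteration (Kakade & Langford, 2002) with a fixed step size. In that case the rate $\zeta$ is known (Scherrer, 2014; Bhandari & Russo, 2021), and Scherrer (2014) gives weighted-norm bounds in which each error is multiplied by the step size.

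Vieillard et al. (2020) obtain the rate $\prod_k(1-\alpha_k(1-\gamma))$ for exact conservative modified policy iteration. Liu et al. (2025) analyze policy mirror descent with temporal-difference evaluation, including TD(λ). Both schemes evaluate the slowly moving policy itself, whereas PQL also bootstraps from the greedy policy. Kim & Oh (2026) study PQL offline, where the behavior policy is fixed.

**Borrowed Techniques.** Theorems 3 and 4 use the classical monotonicity argument for modified policy iteration (Puterman & Shin, 1978), together with a constant shift of the initial value, as in Liu et al. (2025). Our lower bounds build on the idea of a chain whose states switch actions one after another (Bertsekas & Tsitsiklis, 1996, Example 6.4; Scherrer & Lesner, 2012; Johnson et al., 2023).

## 4. Theoretical Analysis of Peng's Q(λ)

We first settle convergence, then study its rate, and finally turn to persistent errors.

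### 4.1. Exact Case with Arbitrary Step Sizes

**Theorem 3.** *Suppose an exact run satisfies (3) at each state $x$ with $\alpha$ replaced by $\alpha_k(x)\in[0,1]$. If $\sum_k\alpha_k(x)=\infty$ for every $x$, then $Q_k\to Q^*$, and hence $\pi_k$ is eventually optimal.*

*Conversely, let $\alpha_k\in[0,1)$ have a finite sum. Then some exact run using mixtures with these step sizes has $\pi_k$ suboptimal for all $k\ge1$.*

*Proof.* The proof is in Appendix B. ∎

Constant step sizes give the convergence conjectured by Kozuno et al. (2021). The choice $\alpha_k=1/(k+1)$ is also covered. It makes $\mu_k$ the average of all past greedy policies, an idealization of a replay buffer that discards nothing.

### 4.2. Approximate Case with Improving Updates

Let $\rho$ be the larger root of
$$(z-\bar\alpha)(z-\gamma\eta)=\gamma\lambda\alpha z.\tag{4}$$
We measure the initial error by
$$C_0=\max(V^*-\mu_{-1}Q_0)+H\max(Q_0-\mathcal L^{\mu_{-1}}Q_0).$$

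**Theorem 4.** *For all $\alpha,\lambda\in(0,1]$, every run with $\alpha$-improving updates satisfies, for all $K\ge0$,*
$$\|V^*-V^{\pi_K}\|\le C_0\rho^K+\frac2{1-\gamma}\sum_{l=0}^{K-1}\rho^{K-1-l}\|\varepsilon_l\|.$$
*Moreover, $\rho\le\zeta$, with strict inequality if $\alpha<1$ and $\lambda<1$.*

*Proof.* The proof is in Appendices A and C. ∎

Appendix A also shows that
$$\frac\tau2\le\frac1{1-\rho}\le\tau,\qquad\text{where }\tau=H+\frac1\alpha+\frac{\gamma\lambda\bar\alpha H}{\alpha}.\tag{5}$$
By comparison, $1/(1-\zeta)=H/\alpha$. Thus the product of the horizon $H$ and the lag $1/\alpha$ is paid only in proportion to $\lambda$. The next theorem limits further improvement.

**Theorem 5.**

*(a) For every $K$, there are an MDP and an exact run, using mixtures with step sizes $\alpha_k(x)\in\{\alpha,1\}$, such that $\|V^*-V^{\pi_K}\|\ge\gamma\lambda C_0\rho^K>0$.*

*(b) Let $\gamma\ge1/2$ and $\lambda\ge1-\gamma$. Suppose that $\|V^*-V^{\pi_K}\|\le cC_0\theta^K$ for all $K$, all MDPs, and all exact runs with update (2), where $c,\theta>0$ depend only on $\alpha,\lambda,\gamma$. Then $1-\theta\le70(1-\rho)\ln H$.*

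*Proof.* The proof is in Appendix D. ∎

### 4.3. Approximate Case with a Constant Step Size

For errors of constant size, the sums in Theorems 2 and 4 grow like $1/\alpha$. This comes from charging each iteration separately for a possible decrease of the Q-function. Under (2), these decreases cannot all be large. Bounding the total decrease over many iterations gives our main result.

**Theorem 6.** *For all $\alpha,\lambda\in(0,1]$, every run with update (2) and $\|\varepsilon_k\|\le\varepsilon$ satisfies, for all $K\ge0$,*
$$\|V^*-V^{\pi_K}\|\le C_0\rho^K+\frac{2\Gamma\varepsilon}{(1-\gamma)^2},\qquad\text{where }\Gamma=1+\frac{\gamma\lambda^2(1-\lambda)(1-\alpha)}{1-\gamma+\gamma\lambda\alpha}.$$

*Proof.* The proof is in Appendix E. ∎

Theorem 2 has $1/\alpha$ in place of $\Gamma$. Since
$$\Gamma\le1+\lambda\eta\min\{\bar\alpha/\alpha,\ \lambda H\},$$
we have $\Gamma<1/\alpha$ for every $\alpha<1$, and $\Gamma\le2$ whenever $\alpha\ge1-\lambda$. For example, at $\alpha=1-\lambda=1-\gamma$ the error term falls from $2\varepsilon H^3$ to at most $4\varepsilon H^2$.

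### 4.4. Error Amplification by Slow Updates

For small $\alpha$, the bound in Theorem 6 is cubic in $H$. We now show that PQL can incur this loss.

Let $\mathcal E=\mathcal E(\alpha,\lambda,\gamma)$ be the supremum of $\limsup_K\|V^*-V^{\pi_K}\|$ over all finite MDPs and all runs with update (2) and $\|\varepsilon_k\|\le1$. Theorem 6 gives $\mathcal E\le2\Gamma H^2$.

**Theorem 7.** *Suppose that $\lambda=1$ or $\gamma\lambda\alpha\le1-\gamma$, and let $\kappa=(1-\gamma)/(1-\gamma\eta)$. For every integer $N\ge0$,*
$$\mathcal E\ge2\kappa^\kappa\gamma\lambda(1-\gamma\lambda)(1-\gamma\eta)H^2\,\frac{\bar\alpha^N(1-\beta^{N+1})}{1-\gamma+\gamma\lambda\alpha N}.$$

*Proof.* The proof is in Appendix F. ∎

**Corollary 7.1.**

*(a) If $\lambda=1$, then $2\gamma(1-\gamma)^{1-\gamma}H^2\le\mathcal E\le2H^2$ for every $\alpha$.*

*(b) If $\lambda\in(0,1)$ is fixed, $\gamma\to1$, and $\alpha=o(H^{-2})$, then $\mathcal E\sim2\Gamma H^2\sim2\lambda^2(1-\lambda)H^3$.*

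*(c) If $\gamma,\lambda\ge1/2$ and $\alpha\le H^{-2}$, then $\mathcal E$ is within a universal constant factor of $\Gamma H^2$.*

*Proof.* For (a), take $N=0$.

For (b), take $N=\lceil\alpha^{-1/2}\rceil$. Then $\alpha N=o(1-\gamma)$, $\beta^N\le\gamma^N\to0$, and $\kappa^\kappa\to1$.

For (c), take $N=\lfloor H\rfloor$. Then $\bar\alpha^N\ge\gamma$, $\beta^{N+1}\le1/e$, $\alpha N\le1-\gamma$, and $\kappa^\kappa\ge e^{-1/e}$. Hence $\mathcal E$ is at least a universal constant times $(1-\gamma\lambda)H^3$, while $\Gamma\le(1-\gamma\lambda)H$. ∎

For fixed $\lambda\in(0,1)$, the worst-case amplification is therefore at most $4H^2$ when $\alpha\ge1-\lambda$, and of order $H^3$ when $\alpha$ is very small:

> **Arbitrarily slow behavior updates preserve convergence, but they can increase the worst-case effect of errors by a factor proportional to the horizon.**

## 5. Conclusion

PQL converges without the condition $\alpha\ge1-\lambda$, at a faster rate and with less error amplification than was previously known. Our lower bound also shows that very slow updates can reduce robustness. It concerns bounded adversarial errors, and does not exclude a benefit for zero-mean noise or for intermediate step sizes.

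Two gaps remain. For a constant step size, we have shown the rate to be optimal only up to a factor $O(\ln H)$, under the conditions of Theorem 5(b). For fixed $\lambda<1$ and $\alpha\gg H^{-2}$, we have not shown that Theorem 6 is tight.

## A. Preliminaries for Theoretical Analyses

**The Rate.** Let $\chi(z)=(z-\bar\alpha)(z-\gamma\eta)-\gamma\lambda\alpha z$. If $\alpha=1$, then $\rho=\gamma=\zeta$. Otherwise,
$$\chi(\bar\alpha)=-\gamma\lambda\alpha\bar\alpha<0,\qquad\chi(\zeta)=\gamma\eta\alpha\bar\alpha(1-\gamma)\ge0.$$
Thus $\bar\alpha<\rho\le\zeta$ in all cases, and $\rho<\zeta$ if $\alpha,\lambda<1$. If $\rho'$ is the smaller root, then $1/(1-\rho)+1/(1-\rho')=\chi'(1)/\chi(1)=\tau$, which gives (5).

Put $v=\alpha/(\rho-\bar\alpha)$ and $p_j=\alpha\bar\alpha^{j-1}$. Then
$$\alpha+\bar\alpha v=\rho v,\qquad\gamma\lambda\rho v+\gamma\eta=\rho,\qquad\bar\alpha^kv+\sum_{j=1}^kp_j\rho^{k-j}=v\rho^k.\tag{6}$$
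The first identity is the definition of $v$, the second is (4), and the third follows from the first by induction. Note that $1\le v\le1/(\gamma\lambda)$.

**Definition and Notation.** Set $q_0=q_{-1}=Q_{-1}=Q_0$ and $q_{k+1}=\mathcal N_\lambda^{\mu_k,\pi_k}Q_k$. For $k\ge0$, set $U_k=\lambda\mu_{k-1}q_k+\eta\mathcal MQ_{k-1}$. Lemma 1 gives
$$q_k=r+\gamma\mathcal PU_k\qquad(k\ge1).\tag{7}$$
Under (2), we also have
$$\mu_{k-1}=\bar\alpha^n\mu_{k-n-1}+\sum_{j=1}^np_j\pi_{k-j}\qquad(0\le n\le k).\tag{8}$$
We use the standard fact that $Q\le\mathcal T^\pi Q+c$, for a constant $c$, implies $Q\le Q^\pi+Hc$.

Our examples have deterministic transitions and state-dependent action sets. Duplicating actions makes the action sets equal.

**Constant Shifts.** By Lemma 1, $\mathcal N_\lambda^{\mu,\pi}(Q+c)=\mathcal N_\lambda^{\mu,\pi}Q+\beta c$. Adding constants to $Q_0$ and to the errors therefore shifts each $Q_k$ by a constant. The same policies remain greedy and still satisfy (2) or (3), so the losses $V^*-V^{\pi_k}$ do not change.

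After subtracting $H\max(Q_0-\mathcal L^{\mu_{-1}}Q_0)$ from $Q_0$, we may thus assume
$$Q_0\le\mathcal L^{\mu_{-1}}Q_0,\qquad\max(V^*-\mu_{-1}Q_0)=C_0.\tag{9}$$
Then $Q_0\le\mathcal TQ_0$, so $Q_0\le Q^*$ and $C_0\ge0$.

**Lemma 8.** *If $Q_k\le\mathcal L^{\mu_{k-1}}Q_k$ and $\mu_kQ_k\ge\mu_{k-1}Q_k$, then $Q_k\le Q^{\pi_k}$ and $Q_k\le q_{k+1}\le\mathcal L^{\mu_k}q_{k+1}$.*

*Proof.* The assumptions give $Q_k\le\mathcal L^{\mu_k}Q_k\le\mathcal T^{\pi_k}Q_k$, hence the first claim. By (7),
$$q_{k+1}-Q_k=\sum_{n\ge0}(\gamma\lambda\mathcal P\mu_k)^n(\mathcal L^{\mu_k}Q_k-Q_k)\ge0.$$
Replacing $\mathcal MQ_k$ in $U_{k+1}$ by the larger $\mathcal Mq_{k+1}$ gives the last claim. ∎

## B. A Proof of Theorem 3 (Convergence with Arbitrary Step Sizes)

We may assume (9), since the shift in $Q_k$ decays as $\beta^k$. By Lemma 8 and induction, $Q_k$ is nondecreasing and at most $Q^*$, so it has a limit $Q_\infty$. Moreover,
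$$(\mu_kQ_{k+1}-\mu_{k-1}Q_k)(x)\ge\alpha_k(x)(\mathcal MQ_k-\mu_{k-1}Q_k)(x)\ge0.$$
Thus the bounded sequence $\mu_{k-1}Q_k$ converges, and the middle terms are summable. Since $\sum_k\alpha_k(x)=\infty$, the limit of $\mathcal MQ_k-\mu_{k-1}Q_k$ is zero. Passing to the limit in (7) gives $Q_\infty=\mathcal TQ_\infty$.

For the converse, let $p=\prod_k(1-\alpha_k)>0$. A state $y$ has two actions, with rewards $0$ and $-1$, both leading to an absorbing state of reward zero. A state $x$ can move to $y$ with reward $0$, or to the absorbing state with reward $-\gamma\lambda p/2$.

Take $Q_0=Q^*$, and let $\mu_{-1}$ choose the worse action at $y$. That action always keeps probability at least $p$. For $k\ge1$, the estimated value of moving to $y$ is therefore at most $-\gamma\lambda p$, so $\pi_k$ is suboptimal at $x$. ∎

## C. A Proof of Theorem 4 (Error Propagation with Improving Updates)

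Assume (9). Let $e_k=\|\varepsilon_k\|$, and then subtract $c_k=(1+\gamma)He_k$ from $\varepsilon_k$. Since $e_k+c_k=2He_k$ and $e_k-c_k=-2\gamma He_k$, the shifted run satisfies
$$q_{k+1}-2He_k\le Q_{k+1}\le q_{k+1}-2\gamma He_k.$$
If $Q_k\le\mathcal L^{\mu_{k-1}}Q_k$, then Lemma 8 yields
$$\mathcal L^{\mu_k}Q_{k+1}\ge q_{k+1}-2\gamma He_k\ge Q_{k+1}.$$
By induction, Lemma 8 applies at every iteration.

Let $E_k=\max(V^*-\mathcal MQ_k)$ and $W_k=\max(V^*-\mu_{k-1}Q_k)$. From $q_{k+1}\ge Q_k$ and (3), we get $V^*-\mu_kq_{k+1}\le\alpha E_k+\bar\alpha W_k$. Together with $Q^*-q_{k+1}=\gamma\mathcal P(V^*-U_{k+1})$, this gives
$$\begin{aligned}W_{k+1}&\le\alpha E_k+\bar\alpha W_k+2He_k,\\E_{k+1}&\le\gamma\lambda(\alpha E_k+\bar\alpha W_k)+\gamma\eta E_k+2He_k.\end{aligned}$$

Define $B_0=C_0$ and $B_{k+1}=\rho B_k+2He_k$. Since $E_0\le W_0=C_0$ and $v\ge1$, induction using (6) gives $E_k\le B_k$ and $W_k\le vB_k$. Finally, $Q_K\le Q^{\pi_K}$ implies $0\le V^*-V^{\pi_K}\le E_K\le B_K$. ∎

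## D. A Proof of Theorem 5 (Lower Bounds on the Rate)

In both examples, state $0$ is absorbing with reward zero. Each state $t\ge1$ has an action *down*, leading to $t-1$ with reward zero, and an action *quit*, leading to $0$. All actions other than down at such a state have negative rewards, so $V^*=0$. The policy $\mu_{-1}$ always quits.

**Part (a).** Use states $0,\dots,K+2$, and give quit the reward $-v$. At state $t$, add actions $i=0,\dots,t-2$, where action $i$ leads to state $i$ with reward $-\rho^i$. Writing $t'$ for the successor of $(t,a)$, we claim that
$$Q_k(t,a)=r(t,a)-\rho^k\mathbf 1\{k<t'\}$$
is an exact run with the following policies at each $t\ge1$:

- If $k\le t-2$, all actions have value at most $-\rho^k$, and action $k$ attains it. Choose $\pi_k(t)=k$ and step size $\alpha$.
- If $k\ge t-1$, down has value zero. Choose it, with step size $1$.

By Lemma 1, it suffices to check that $\gamma(\lambda\mu_{k-1}Q_k+\eta\mathcal MQ_{k-1})(t)=-\rho^k\mathbf 1\{k<t\}$ for $k\ge1$. For $k\ge t$, both terms vanish. For $k<t$, (6) and (8) give $(\mu_{k-1}Q_k)(t)=-v\rho^k$, and the left side equals $-\gamma\lambda v\rho^k-\gamma\eta\rho^{k-1}=-\rho^k$.

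By (6), $\gamma\lambda v+\gamma\eta\le1$. Hence $Q_0\le\mathcal L^{\mu_{-1}}Q_0$, with equality at state $0$, and so $C_0=v$. The loss of $\pi_K$ at state $K+2$ is at least $\rho^K\ge\gamma\lambda C_0\rho^K$.

**Part (b).** Use a sufficiently long finite chain with only down and quit. Give quit the reward $-\gamma^{2t}$ at state $t$, and take $Q_0=Q^{\mu_{-1}}$. Then $C_0=\gamma^2$, and $Q_k$ is nondecreasing by Lemma 8.

For $k\ge1$, define $u_k(t)$ by $U_k(t)=-\gamma^{2t}(1-u_k(t))$. Put $u_0(t)=\mathbf 1\{t=0\}$. For $t\ge1$, the advantage of down over quit in $Q_k$, divided by $\gamma^{2t}$, is
$$g_k(t)=1-\frac{1-u_k(t-1)}\gamma.$$
It is nondecreasing in $k$, and it is negative exactly when $u_k(t-1)<1-\gamma$.

Let $k_t$ be the first $k$ with $g_k(t)\ge0$, which is finite by Theorem 3. For $k\le k_t$ we have $u_k(t)=0$, so $k_{t+1}>k_t$. For $k>k_t$, the policy $\mu_{k-1}$ still quits at $t$ with probability at least $\bar\alpha^{k-k_t}$. Since $U_k\le V^*$ gives $u_k\le1$, and hence $g_k(t)\le u_k(t-1)$, we obtain
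$$0\le u_k(t)\le(1-\lambda\bar\alpha^{k-k_t})g_k(t)\le(1-\lambda\bar\alpha^{k-k_t})u_k(t-1).$$

Put $J=\lceil(2/\lambda)\ln H\rceil$ and $B=\lfloor1/(2\alpha)\rfloor$, so that $\bar\alpha^B\ge1/2$. At $k=k_t+B$, we have $u_k(i)\le(1-\lambda/2)u_k(i-1)$ for all $i\ge t$. Therefore $u_k(t+J-1)<1-\gamma$, and
$$k_{t+J}\ge k_t+B+1\ge k_t+\frac1{2\alpha}.$$

It follows that $\pi_K$ quits at $t=K+2$ and at $t=1+J(\lfloor2\alpha K\rfloor+1)$, losing $\gamma^{2t}$ in each case. Letting $K\to\infty$ gives $\theta\ge\max\{\gamma^2,\gamma^{4\alpha J}\}$.

For $\gamma\ge1/2$, we have $J\le(4/\lambda)\ln H$ and $\ln(1/\gamma)\le2/H$. Thus
$$1-\theta\le\min\Big\{\frac2H,\ \frac{32\alpha\ln H}{\lambda H}\Big\}.$$
Since $\lambda H\ge1$, (5) gives $1/(1-\rho)\le H+2\lambda H/\alpha$. Hence $(1-\theta)/(1-\rho)\le2+64\ln H\le70\ln H$. ∎

## E. A Proof of Theorem 6 (Error Propagation with a Constant Step Size)

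**Definition and Notation.** Assume (9), subtract $\varepsilon$ from every error, and put $\delta=2\varepsilon$. Then $q_k-\delta\le Q_k\le q_k$, so
$$\mathcal Mq_k-\delta\le\mathcal MQ_k\le\pi_kq_k\le\mathcal Mq_k.\tag{10}$$
By (9), we also have $q_0\le r+\gamma\mathcal PU_0$. Define
$$D_{l,k}=\max(q_l-q_k),\qquad b=\frac{\gamma\eta\delta}{1-\gamma+\gamma\lambda\alpha},\qquad s=\gamma\lambda\alpha H(b+\delta).$$

**Proofs.** The key step shows that the decrease over any number of iterations consists of a single charge $b$ and a drift of $s$ per iteration.

**Lemma 9.** *For all $-1\le l<k$, we have $D_{l,k}\le b+s(k-l)$.*

*Proof.* We use induction on $k$ and, for fixed $k$, downward induction on $l$. Since $D_{-1,0}=0$ and $D_{-1,k}=D_{0,k}$, it suffices to treat $0\le l<k$.

Let $n=k-l$ and $X=\max\{D_{l,k},\,b+sn\}$. By (10) and the induction hypothesis,
$$\mathcal MQ_{l-1}-\mathcal MQ_{k-1}\le D_{l-1,k-1}+\delta\le X+\delta.$$

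By (8), $\mu_{k-1}$ is a mixture of $\mu_{l-1}$ and $\pi_l,\dots,\pi_{k-1}$, in which each $\pi_i$ has weight at most $\alpha$. We have $\mu_{l-1}(q_l-q_k)\le X$. For $l\le i<k$, (10) gives
$$\mu_{l-1}q_l-\pi_iq_k\le(\mathcal Mq_l-\mathcal Mq_i)+\delta+\pi_i(q_i-q_k)\le D_{l,i}+\delta+D_{i,k}.$$
This is at most $X+\delta$ if $i=l$. By the induction hypotheses, it is at most $X+b+\delta$ if $i>l$. Averaging yields
$$\mu_{l-1}q_l-\mu_{k-1}q_k\le X+\alpha\big(n(b+\delta)-b\big).$$

Since $q_l-q_k\le\gamma\mathcal P(U_l-U_k)$, we conclude that
$$D_{l,k}\le\gamma X+\gamma\eta\delta+\gamma\lambda\alpha\big(n(b+\delta)-b\big)=\gamma X+(1-\gamma)(b+sn).$$
This is impossible if $D_{l,k}>b+sn$. ∎

Next, let $E_k=\max(V^*-\mathcal MQ_k)$ and $F=H\big(\delta+\gamma\lambda(b+s/\alpha)\big)$. We show by induction that
$$E_k\le C_0\rho^k+F.\tag{11}$$
The case $k=0$ follows from (9). For $k\ge1$, Lemma 9 and (10) give
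$$V^*-\mu_{-1}q_k\le C_0+b+sk,\qquad V^*-\pi_{k-j}q_k\le E_{k-j}+b+sj.$$
Average these bounds using (8) with $n=k$. The mean lag is $k\bar\alpha^k+\sum_{j=1}^kjp_j\le1/\alpha$. By (6) and $v\ge1$,
$$V^*-\mu_{k-1}q_k\le vC_0\rho^k+F+b+s/\alpha.$$
Now (7), (10), and (6) give
$$E_k\le\delta+\gamma\lambda\big(vC_0\rho^k+F+b+s/\alpha\big)+\gamma\eta\big(C_0\rho^{k-1}+F\big)=C_0\rho^k+F.$$

It remains to pass from $Q_K$ to $\pi_K$. By (10) and Lemma 9, $U_K\le\pi_Kq_K+\delta+\eta(b+s)$. Hence $q_K\le\mathcal T^{\pi_K}q_K+\gamma(\delta+\eta(b+s))$, and
$$V^{\pi_K}\ge\mathcal MQ_K-\gamma H\big(\delta+\eta(b+s)\big).$$
Combining this with (11) and using $b+s=\gamma H(1-\lambda\bar\alpha)\delta$, we obtain
$$\begin{aligned}\|V^*-V^{\pi_K}\|-C_0\rho^K&\le H\big((1+\gamma)\delta+\gamma(b+s)+\gamma\lambda\bar\alpha s/\alpha\big)\\&=H^2\big(\delta-\gamma^2\lambda\eta\bar\alpha\delta+\gamma^2\lambda^2\bar\alpha b\big)\\&\le H^2(\delta+\lambda^2\bar\alpha b)=\Gamma H^2\delta.\qquad∎\end{aligned}$$

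## F. A Proof of Theorem 7 (Lower Bound on Error Amplification)

We build an MDP in which the value of each newly chosen action starts to fall just after that action enters the behavior policy.

**Definition and Notation.** Let $d_{-1}=1$. For $n\ge0$, define nonnegative numbers $y_n,d_n$ by
$$y_n=\sum_{j=1}^{n+1}p_jd_{n-j},\qquad(1-\gamma\lambda\bar\alpha^n)d_n=\gamma\eta d_{n-1}+\gamma\lambda y_n.\tag{12}$$
Then $y_{n+1}=\bar\alpha y_n+\alpha d_n$. Put $f(n)=\sum_{i=0}^{n-1}d_i$, with $f(n)=0$ for $n\le0$. Exchanging sums shows that
$$\sum_{i=0}^{n-1}y_i=\sum_{j=1}^np_j\big(1+f(n-j)\big),\qquad\sum_{i=0}^{n-1}\bar\alpha^id_i=\bar\alpha^nf(n)+\sum_{j=1}^np_jf(j).$$
Summing (12) therefore gives, for $n\ge1$,
$$f(n)=\gamma\eta\big(1+f(n-1)\big)+\gamma\lambda\Big[\bar\alpha^nf(n)+\sum_{j=1}^np_j\big(1+f(n-j)+f(j)\big)\Big].\tag{13}$$

**Step 1: $f$ is subadditive.** We have $d_0=\gamma(\eta+\lambda\alpha)/(1-\gamma\lambda)$, so the hypothesis of the theorem gives $\eta(d_0-d_{-1})\le0$. Subtracting consecutive instances of (12) yields
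$$(1-\gamma\lambda\bar\alpha^{n+1})(d_{n+1}-d_n)=\gamma\eta(d_n-d_{n-1})+\gamma\lambda\alpha\big((1-\bar\alpha^n)d_n-y_n\big).$$
If $d_0\ge\dots\ge d_n$, then $y_n\ge(1-\bar\alpha^n)d_n$, so the right side is nonpositive. By induction, for all $n\ge0$,
$$d_{n+1}\le d_n,\qquad\eta d_n\le\eta d_{n-1},\qquad y_n\ge(1-\bar\alpha^n)d_n.\tag{14}$$
Thus $f$ is nondecreasing, and on the nonnegative integers it is concave and hence subadditive.

**Step 2: a run with loss $f(K-1)$.** Use states $1,\dots,K$. At state $t$, the action *stay* is a self-loop with reward zero. Each action $i\in\{t,\dots,K\}$ leads to state $i$ with reward $-1-f(i-t)$. Then $V^*=0$ and $Q^*=r$. Let $\mu_{-1}$ always stay.

For $0\le k\le K$, define
$$q_k(t,a)=r(t,a)-f(k-t'),$$
where $t'$ is the successor of $(t,a)$. By Step 1, $f(i-t)+f(k-i)\ge f(k-t)$ for all $i\ge t$, so $q_k(t,\cdot)\le-f(k-t)$. Define $Q_k$ and $\pi_k$ as follows:

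- If $k<t$, let $Q_k(t,\cdot)=q_k(t,\cdot)$, and let $\pi_k$ stay.
- If $k\ge t$, let $Q_k(t,\cdot)=\min\{q_k(t,\cdot),\,-1-f(k-t)\}$, and let $\pi_k(t)=k$.

Since $q_k(t,k)=-1-f(k-t)$, each $\pi_k$ is greedy. Also, $Q_0=Q^*$ and $-1\le Q_k-q_k\le0$.

To see that $q_k=\mathcal N_\lambda^{\mu_{k-1},\pi_{k-1}}Q_{k-1}$ for $k\ge1$, it suffices by Lemma 1 to check that $\gamma U_k(t)=-f(k-t)$. For $k\le t$, both sides vanish. For $k=t+n$ with $n\ge1$, the policy $\mu_{k-1}$ puts mass $\bar\alpha^n$ on stay and $p_j$ on action $k-j$, for $1\le j\le n$. These actions have $q_k$-values $-f(n)$ and $-1-f(n-j)-f(j)$, respectively. As $(\mathcal MQ_{k-1})(t)=-1-f(n-1)$, the required identity is (13).

We have obtained a run with errors in $[-1,0]$, and the loss of $\pi_K$ at state $1$ is at least $f(K-1)$.

**Step 3: the loss recurs.** Continue this run without errors up to an iteration $T$. As $T\to\infty$, Theorem 3 gives $Q_T\to Q^*$. Since stay is the only optimal action, $\mu_{T-1}\to\mu_{-1}$ as well.

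Now repeat the block $(Q_k,\pi_k)_{0\le k<T}$ periodically, generate $\mu_k$ by (2), and define $\varepsilon_k$ by (1). By (8), the behavior policy entering every block is within $o(1)$ of $\mu_{-1}$ as $T\to\infty$, uniformly over blocks. All behavior policies in a block are then within $o(1)$ of their counterparts in the first block.

The functions $Q_k$ are bounded independently of $T$, and $\mathcal N_\lambda^{\mu,\pi}Q$ is uniformly continuous in $(\mu,\pi,Q)$ on bounded sets. All errors, including those at the ends of blocks, therefore lie in $[-1-o(1),\,o(1)]$.

Adding $1/2$ to every error leaves the policies unchanged and gives $\|\varepsilon_k\|\le1/2+o(1)$. A loss of at least $f(K-1)$ occurs in every block. We rescale rewards, Q-functions and errors by a common factor, and let $T\to\infty$ and then $K\to\infty$. This gives
$$\mathcal E\ge2\sum_{n\ge0}d_n.\tag{15}$$

**Step 4: estimating the sum.** Let $m_n=1-\gamma\eta-\gamma\lambda\bar\alpha^n$ and $z_n=y_n/m_n$. The sequence $m_n$ is nondecreasing and lies in $[1-\gamma,\,1-\gamma\eta]$. By (12) and (14), $d_n\ge\gamma\lambda z_n$. Hence
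$$y_{n+1}\ge(\bar\alpha m_n+\gamma\lambda\alpha)z_n=\big((1-\kappa)m_{n+1}+\kappa\bar\alpha m_n\big)z_n,$$
where we used $m_{n+1}=\bar\alpha m_n+\alpha(1-\gamma\eta)$ and $\gamma\lambda=(1-\kappa)(1-\gamma\eta)$.

The weighted AM–GM inequality, together with $\kappa\bar\alpha/(1-\kappa\alpha)\le\kappa$ and $m_n\le m_{n+1}$, gives
$$z_{n+1}\ge\Big(1-\kappa+\kappa\bar\alpha\frac{m_n}{m_{n+1}}\Big)z_n\ge(1-\kappa\alpha)\Big(\frac{m_n}{m_{n+1}}\Big)^\kappa z_n.$$
The ratios telescope, and $m_N/m_n\ge\kappa$. Thus $z_n\ge\kappa^\kappa(1-\kappa\alpha)^{n-N}z_N$ for $n\ge N$, and
$$\sum_{n\ge0}d_n\ge\frac{\gamma\lambda\kappa^\kappa}{\kappa\alpha}\cdot\frac{y_N}{m_N}.\tag{16}$$

Finally, (12) and (14) imply $(1-\gamma\lambda)d_n\ge\gamma\eta d_{n-1}$, so $d_{n-1}\ge\beta^n$. Therefore
$$y_N\ge\alpha\bar\alpha^N\sum_{n=0}^N\beta^n=\alpha\bar\alpha^N(1-\gamma\lambda)H(1-\beta^{N+1}),\qquad m_N\le1-\gamma+\gamma\lambda\alpha N.$$
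Substituting these bounds and $1/\kappa=(1-\gamma\eta)H$ into (16), and then into (15), proves the theorem. ∎
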